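\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\A}{\mathbb A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cB}{\mathcal B}
\newcommand{\m}{\mathfrak m}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\ufp}{ufp}
\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\rint}{rint}

\title{A Ruler-and-Compass Theorem for Floating-Point Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

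\begin{document}
\maketitle

\begin{abstract}
Error-free transformations let a fixed sequence of floating-point instructions compute certain geometric quantities, such as intersections of arcs on a sphere, to machine precision. We determine how far this can go in binary arithmetic with $+,-,\times,\div,\sqrt{\ }$, fused multiply-add and an unbounded exponent range. A continuous function on an open set, semialgebraic over $\Q$, can be evaluated to machine precision in a number of operations independent of the precision if and only if it is a ruler-and-compass construction with algebraic constants. Every such construction has a branch-free program, with precision-dependent constants, that is correctly rounded on all inputs. Conversely, an analytic function that is not expressible by square roots cannot be evaluated at bounded cost to even a fixed fraction of the working digits, however the program branches, chooses its constants or exploits its rounding errors. Examples include the cube root, longitude, and the trisection of a great circle arc. The lower bound is asymptotic and gives no growth rate. Its accuracy threshold is sharp in the exponent: at precision $p$, boundedly many operations do produce $p^{1-\varepsilon}$ bits of a cube root.
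\end{abstract}

\section{Introduction}

Geometric software usually obtains guaranteed accuracy from exact or adaptive number types, and speed from plain floating point. Chen, Ullrich and Panetta \cite{CUP} showed that one important calculation can have both. Their algorithm \texttt{AccuX} intersects a great circle arc with a line of constant latitude by a fixed, branch-free sequence of instructions. It recovers its own rounding errors through error-free transformations (EFTs) and feeds them back into the computation. Under a nondegeneracy condition its error is at most $3u$ to first order, where $u$ is the unit roundoff. The same instructions work at every precision, and they vectorize well. The authors offer this as evidence that composing EFTs is a general method for geometric calculations.

We ask which calculations admit such an algorithm. The answer is the classical one: those that can be done with ruler and compass. For all of these, a fixed branch-free program can deliver the correctly rounded result with no nondegeneracy condition. For analytic functions that cannot be written with square roots, the number of operations must grow with the precision.

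The negative statement is our main result. It does not follow from Wantzel's theorem on exact constructions \cite{Wantzel}, because a floating-point program need not stay close to its exact counterpart. An EFT extracts the low-order digits of a product, quotient or square root. The program can magnify these digits, divide by them, take their square root, and extract digits again. This ability is useful: we show that it gives a cube root to $p$ bits in $O(\log\log p)$ operations, where Newton's iteration takes order $\log p$. A lower bound must therefore control arbitrary nestings of rounding with division and square roots.

We do this by treating each rounding error as a new independent variable, unless an integrality relation determines it from earlier ones. The main work is to prove that actual floating-point inputs realize this formal picture. Galois theory then finishes the argument.

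\subsection{Previous Work}

EFTs for sums and products go back to Knuth and Dekker; see \cite{ORO}. Priest \cite{Priest} and Shewchuk \cite{Shewchuk} built exact polynomial arithmetic from them, and separation bounds \cite{BFMS} support exact computation with radicals at variable precision. Zhang and Aiken \cite{ZA} give branch-free multiword arithmetic. Graillat, Muller and Ogita \cite{GMO} give short programs, with tests, that correctly round $ab+cd$ and related expressions. Our upper bound is assembled largely from known tools: expansions, Liouville's inequality, and multiplication by conjugates. The last of these is used in a similar way in the Boost.Polygon Voronoi library.

Impossibility results have been obtained in more restricted models. Kornerup, Lef\`evre, Louvet and Muller \cite{KLLM} show that rounded-to-nearest additions alone cannot correctly round a sum of three numbers when exponents are unbounded. Demmel, Dumitriu and Holtz \cite{DDH} study which polynomials can be evaluated accurately when rounding errors are arbitrary small perturbations, a model in which EFTs are unavailable. Closest to our lower bound is the work of Mansour, Schieber and Tiwari \cite{MST} and its sharpening with Bshouty \cite{BMST}. They prove quantitative lower bounds for approximating a square root with arithmetic operations and the floor function, starting from the constants $0$ and $1$. Our bound is qualitative, but it allows arbitrary precision-dependent constants and a square root instruction, and it applies to every analytic function not expressible by square roots. We know of no earlier unbounded lower bound for the cube root on a compact interval with this instruction set.

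Our proof uses the quantitative equidistribution theorem of Green and Tao \cite{GT}. The connection between nested floors of polynomials and nilmanifolds is due to Bergelson and Leibman \cite{BL}. Local Taylor expansion has been used to extend that theory to non-polynomial sequences \cite{Fra,KM}. Here non-polynomial functions are also applied to the fractional parts themselves, to any depth. The device of adjoining integer parts as generic elements is borrowed from Wilkie's construction of models of weak arithmetic \cite{Wilkie}.

\subsection{Problem Definition and Results}

Let $\F_p$ be the set of binary floating-point numbers of precision $p$ with unbounded exponent, let $u=2^{-p}$, and let $\fl$ denote rounding to nearest with ties to even.

A \emph{program} is a finite computation tree. Each instruction loads a constant, applies one of $+,-,\times,\div,\sqrt{\ }$ or the fused multiply-add (FMA) to earlier values, or branches on the sign of an earlier value. Each leaf returns a value. The \emph{length} is the largest number of instructions on a path. On the inputs considered, a program must not divide by zero or take the square root of a negative number. A \emph{precision-$p$ program} has constants in $\F_p$ and applies $\fl$ after each operation. A \emph{construction} has real algebraic constants and is executed exactly. In coordinates, this is a ruler-and-compass construction with case distinctions, starting from the inputs and finitely many fixed algebraic points.

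A function $f:D\to\R$, $D\subset\R^d$, has \emph{bounded cost} if there are $L$ and $c>0$ such that, for infinitely many $p$, some precision-$p$ program of length at most $L$ returns $y(x)$ with
\begin{equation}\label{eq:cost}
|y(x)-f(x)|\le u^{c}\,(1+|f(x)|)\qquad\text{for all }x\in D\cap\F_p^d .
\end{equation}
This is a weak requirement, since $c$ may be tiny and the programs for different $p$ may be unrelated. If it fails, then for every $c>0$ the least length achieving \eqref{eq:cost} tends to infinity with $p$.

\begin{theorem}\label{thm:main}
Let $D\subset\R^d$ be open, and let $f:D\to\R$ be continuous and semialgebraic over $\Q$. The following are equivalent.
\begin{enumerate}
\item[(i)] A construction computes $f$.
\item[(ii)] One branch-free program, in which only the values of the constants depend on $p$, returns $\fl(f(x))$ for every $p\ge4$ and every $x\in D\cap\F_p^d$.
\item[(iii)] $f$ has bounded cost.
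\end{enumerate}
\end{theorem}

Each direction holds more generally. The first also covers discontinuous functions such as geometric predicates, and the second also covers transcendental functions.

\begin{theorem}\label{thm:upper}
Statement (i) implies (ii) for every set $D\subset\R^d$ and every $f:D\to\R$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $f$ be real analytic on a nonempty connected open set $U\subset\R^d$. If $f$ has bounded cost, then the field $\R(x_1,\dots,x_d,f)$ is obtained from $\R(x_1,\dots,x_d)$ by a finite chain of quadratic extensions. If the programs execute at most $k$ square roots on any path, the chain has at most $k$ steps.
\end{theorem}

The factor $u^c=2^{-cp}$ in \eqref{eq:cost} cannot be relaxed to $2^{-p^{1-\varepsilon}}$.

\begin{proposition}\label{prop:cube}
For each $\varepsilon>0$ and all large $p$, a branch-free precision-$p$ program whose length depends only on $\varepsilon$ computes $x^{1/3}$ on $[1,2]\cap\F_p$ with error at most $2^{-p^{1-\varepsilon}}$. Length $O(\log\log p)$ suffices for error $O(u)$.
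\end{proposition}

\subsection{Outline of the Paper}

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, and Section~\ref{sec:cube} proves Proposition~\ref{prop:cube}. Section~\ref{sec:notation} sets up the lower bound. Section~\ref{sec:real} contains its central step, the existence of inputs with prescribed rounding errors. Section~\ref{sec:lower} deduces Theorems~\ref{thm:lower} and~\ref{thm:main}, and Section~\ref{sec:sphere} applies them to calculations on the globe. We use standard facts on real closed fields and semialgebraic sets from \cite{BCR}.

\section{Correctly Rounded Constructions}\label{sec:upper}

In this section $p\ge4$, and only the constants of a program may depend on $p$. An \emph{estimate} of a quantity $v$ is a computed number $y$ with the same sign as $v$ such that $|\log(y/v)|\le Au$ when $v\neq0$. Here $A$ must be independent of $p$ and the input. Rounded products, quotients and square roots of estimates are again estimates. So are rounded sums of estimates that do not have opposite signs.

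\subsection{Accurate Polynomials}

\begin{lemma}\label{lem:poly}
A program can estimate any fixed polynomial with real algebraic coefficients at floating-point arguments. A program can also decide any fixed condition on floating-point numbers that is semialgebraic over $\Q$.
\end{lemma}

\begin{proof}
The EFT $ab=\fl(ab)+\fl(ab-\fl(ab))$ turns a polynomial with integer coefficients into an exact sum of a fixed number of floating-point numbers. Shewchuk's \textsc{Grow-Expansion} and \textsc{Compress} \cite[Theorems 10 and 23]{Shewchuk} either find that such a sum is zero or return a number $y$ within $\ulp(y)\le2u|y|$ of it. Their cost is bounded in terms of the number of summands. This handles integer coefficients. The second assertion follows, since a semialgebraic condition is a Boolean combination of sign conditions.

For algebraic coefficients, the same EFT gives a sum $\sum_i\gamma_it_i$ with fixed algebraic $\gamma_i$ and $t_i\in\F_p$. Sort the terms by decreasing $|t_i|$. Discard zero terms and the longest initial segment whose sum vanishes. These are semialgebraic decisions. If nothing remains, return $0$. Otherwise renumber the remaining terms $1,\dots,n$. None of the partial sums $\Sigma_k=\sum_{i\le k}\gamma_it_i$ now vanishes.

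Suppose $|t_k|\ge u^B|t_1|$ with $B\ge0$. Then $\Sigma_k/\ulp(t_k)$ is a nonzero combination of the $\gamma_i$ with integer coefficients of size at most $u^{-B-1}$. Liouville's inequality gives
\[
|\Sigma_k|\ge u^{A_0(B+1)}|t_1|
\]
for a constant $A_0$, which we enlarge so that $2\sum|\gamma_i|\le u^{-A_0}$ for all $p\ge4$. Put $B_1=0$ and $B_{k+1}=A_0(B_k+2)$, and take the largest $k$ with $|t_k|\ge u^{B_k}|t_1|$. The later terms total at most $|\Sigma_k|/2$ in absolute value. Hence $|\Sigma_n|\ge u^{A_1}|t_1|$ for a constant $A_1$.

Replace each $\gamma_i$ by a sum of a fixed number of floating-point constants, with error at most $u^{A_1+1}/n$. This changes $\Sigma_n$ by a relative amount at most $u$, and the integer case applies.
\end{proof}

\subsection{Accurate Radicals and the Final Rounding}

Consider a construction computing $f$. Lemma~\ref{lem:poly} determines the path it takes and the signs of all its values. Along that path, the identity $\sqrt{P/Q}=\sqrt{PQ}/|Q|$ lets us write each value as a quotient of polynomials in $x,r_1,\dots,r_k$. The denominators are nonzero at $x$, and $r_j=\sqrt{Q_j(x,r_1,\dots,r_{j-1})}$ for polynomials $Q_j$.

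We estimate all polynomials in $x,r_1,\dots,r_k$ by induction on $k$, starting from Lemma~\ref{lem:poly}. Such a polynomial reduces to $P_0+P_1r_k$, where $P_0$ and $P_1$ do not involve $r_k$. We have estimates of $P_0$, $P_1$ and $Q_k$, hence of $P_1r_k$. If $P_0$ and $P_1r_k$ do not have opposite signs, we add. Otherwise we use
\[
P_0+P_1r_k=\frac{P_0^2-P_1^2Q_k}{P_0-P_1r_k}.
\]
The numerator is covered by induction, and the denominator has no cancellation.

We thus obtain an estimate $y$ of $f(x)$. Zero is detected exactly, and by symmetry we may assume $y>0$. Consecutive positive floating-point numbers have ratio at least $1/(1-u)$, so those that bracket $f(x)$ lie a bounded number of steps from $y$. We list these candidates using the predecessor $\fl((1-u)y)$ and the successor $\fl(y+(u+2u^2)y)$; see \cite{RZBM}. Which candidate is nearest to $f(x)$ is a semialgebraic condition, so Lemma~\ref{lem:poly} selects it. If two neighbors $y',y''$ tie, we return $\fl(y'+y'')/2$. The result is $\fl(f(x))$.

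\subsection{Removing the Branches}

\begin{algorithm}[ht]
\caption{\texttt{ExactSign}}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $v\in\F_p$
\STATE $h_+\gets\texttt{FMA}(3/2,\,1+2u,\,v)$, \quad $h_-\gets\texttt{FMA}(3/2,\,1+2u,\,-v)$
\STATE $h\gets\fl(h_+-h_-)$
\STATE $r\gets\fl\big(\sqrt{\fl(h\cdot h)}\big)$
\STATE \textbf{Return:} $\fl\big(h/\fl(r+u^3)\big)$
\end{algorithmic}
\end{algorithm}

The product $\frac32(1+2u)$ is the midpoint of two consecutive floating-point numbers at distance $2u$. So $h$ has the sign of $v$, and $|h|\ge2u$ unless $v=0$. In binary arithmetic $r=|h|$ exactly \cite{Boldo}. The denominator is therefore $|h|$ if $v\ne0$ and $u^3$ if $v=0$, and the algorithm returns $\sigma=\operatorname{sign}(v)$.

The numbers $(\sigma^2\pm\sigma)/2$ and $1-\sigma^2$ are exact indicators of the three outcomes of a branch. Process all nodes of the computation tree, parents first. At each node compute the indicator $\iota$ that it is reached, and replace each operand $v$ by $\iota v+(1-\iota)$. A node that is reached computes its original value. The other nodes operate on ones and cannot fail. Finally, sum the leaf values weighted by their indicators. These added operations are exact, which proves Theorem~\ref{thm:upper}.\qed

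\section{Accuracy Gained from Rounding}\label{sec:cube}

We prove Proposition~\ref{prop:cube} using the known fact that integer division evaluates a polynomial in a number of steps independent of its degree. That idea is due to Mansour, Schieber, Tiwari and Bshouty; see \cite{LZ}. A floating-point number of magnitude at most $2^{p-3}$ is rounded to an integer by adding and then subtracting $3\cdot2^{p-2}$.

Let $A$ be a large absolute constant. Suppose $y$ approximates $x^{1/3}$ with relative error $2^{-k}$, where $k\ge A$. Let $D=\lfloor(p/(Ak))^{1/3}\rfloor$, assume $D\ge4$, and put $B=kD$. The residual $r=1-y^3/x$ satisfies $|r|\le 2^{2-k}$, and
\[
x^{1/3}=y(1-r)^{-1/3}=y\sum_{i\ge0}c_ir^i,\qquad 0<c_i\le1 .
\]
Compute $r$ with error $O(u)$, and round $2^Br$ to an integer $X$. With
\[
P(X)=\sum_{i=0}^{D}\lfloor2^Bc_i\rfloor\,2^{B(D-i)}X^i,
\]
the number $\fl(2^{-B(D+1)}P(X)\,y)$ approximates $x^{1/3}$ with relative error at most $2^{-kD/2}$.

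To evaluate $P(X)$, put $Z=2^{B(D+3)}$. Then $|P(X)|\le(Z-X)/8$. The integer $P(Z)$ has $O(kD^3)$ bits, so it is below $2^{p-4}$ and can be stored as a constant. We have $P(Z)=P(X)+M(Z-X)$ for an integer $M$. Rounding $\fl(P(Z)/(Z-X))$ to an integer gives $M$, and one FMA then gives $P(X)$ exactly.

A bounded number of operations thus replaces the ratio $p/k$ by $O((p/k)^{2/3})$. Start from a fixed polynomial approximation, and stop if $D<4$. After $j$ rounds $p/k=O(p^{(2/3)^j})$, with an absolute implied constant. This proves the first assertion. After $O(\log\log p)$ rounds $p/k=O(1)$, and a bounded number of Newton steps proves the second.\qed

\section{Notation and Assumptions for the Lower Bound}\label{sec:notation}

\subsection{Orders of Magnitude}

Fix an infinite set of precisions and a nonprincipal ultrafilter on it. Let $\R^*$ and $\Z^*$ be the corresponding ultrapowers. A number in $\R^*$ is a sequence of reals indexed by the precision, and an \emph{internal} set or map is a sequence of sets or maps. We regard $p$ as an element of $\Z^*$ and put $T=2^p$. From now on, \emph{integer} means element of $\Z^*$, and \emph{fixed} means independent of $p$. Degrees of polynomials, orders of derivatives and lengths of tuples are always fixed.

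For $y\in\R^*$, let $\ord y\in[-\infty,\infty]$ be the limit of $(\log_2|y|)/p$ along the ultrafilter. We call $y$ \emph{negligible} if $\ord y<0$, \emph{tame} if $\ord y\le0$, and \emph{moderate} if $\ord y<\infty$. Table~\ref{tab:notation} lists the related notation.

\begin{table}[ht]
\centering\small
\caption{Notation}\label{tab:notation}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|l|}\hline
$\cO$, $\m$ & The valuation ring of tame numbers, and its maximal ideal of negligible numbers.\\\hline
$y\lesssim z$, $y\asymp z$ & Respectively $y\in\cO z$, and both $y\lesssim z$ and $z\lesssim y$.\\\hline
$\Lambda$ & The field of quotients of tame integers.\\\hline
$\cQ$ & The $\Lambda$-algebra of quotients of a moderate integer by a nonzero tame integer.\\\hline
$\|Q\|$ & The largest absolute value of a coefficient of the polynomial $Q$.\\\hline
$[N]$, $\chi(t)$ & The set $\{1,\dots,N\}$, and $\exp(2\pi it)$.\\\hline
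\end{tabular}
\end{table}

We will often use
\begin{equation}\label{eq:discrete}
\cQ\cap\m=\{0\},\qquad \cQ\cap\cO=\Lambda .
\end{equation}

Suppose finitely many numbers in $\R^*$ are given; they will include the constants of a program. Let $C$ be the smallest real closed subfield of $\R^*$ that contains them, contains $T$ and $\Lambda$, and is closed under $\lfloor y\rfloor$ and $\ufp(y)=2^{\lfloor\log_2|y|\rfloor}$. Each element of $C$ is built by finitely many operations from a countable list. Hence there are countably many internal maps whose values at tuples of tame integers exhaust $C$.

\subsection{Generic Points}

A tuple $a$ of tame numbers is \emph{generic} if $Q(a)\asymp\|Q\|$ for every polynomial $Q$ over $C$.

\begin{lemma}\label{lem:exist}
Let $B$ be a fixed compact box with nonempty interior. Then $B^*$ contains a generic point $a$. If $\varphi$ is a fixed function that is analytic near $B$ and not algebraic, we can choose $a$ so that $(a,\varphi(a))$ is generic.
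\end{lemma}

\begin{proof}
For a finite-dimensional normed space of analytic functions on $B$, there are $A,\gamma>0$ such that every nonzero member $\psi$ satisfies
\[
\operatorname{vol}\{x\in B:|\psi(x)|\le\delta\|\psi\|\}\le A\delta^\gamma\qquad(\delta>0).
\]
Indeed, at each point some directional derivative of $\psi$, possibly of order zero, is nonzero. This persists for nearby points and nearby $\psi$. The bound follows from compactness and van der Corput's sublevel estimate \cite{CCW}.

The polynomials over $C$ are covered by countably many internal families $Q_k$, each of fixed degree, with $k$ a tuple of tame integers. For each family and each fixed rational $\varepsilon>0$, take the union of the sets $\{|Q_k|\le T^{-\varepsilon}\|Q_k\|\}$ over all $|k|\le T^\eta$ with $Q_k\ne0$. For a small enough fixed $\eta>0$, this internal set has negligible volume. Finitely many such sets cannot cover $B^*$, so by countable saturation some $a$ avoids them all. This $a$ is generic. For the last assertion, use $Q_k(x,\varphi(x))$ instead; the monomials in $x$ and $\varphi$ are linearly independent.
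\end{proof}

Fix a generic tuple $(a_0,a_1,\dots)$. Let $K_m$ be the real closure of $C(a_0,\dots,a_m)$ in $\R^*$, with $K_{-1}=C$, and let
\[
\cB_m=(a_0,\dots,a_m)+\m^{m+1}.
\]

\begin{lemma}\label{lem:generic}
\begin{enumerate}
\item[(a)] A set that is semialgebraic over $C$ and contains $(a_0,\dots,a_m)$ contains $\cB_m$.
\item[(b)] Each $w\in K_m$ is the value at $(a_0,\dots,a_m)$ of a function that is semialgebraic over $C$, and smooth and uniquely determined on $\cB_m$. We write $w(b)$ for its values and $\partial_iw\in K_m$ for its partial derivatives.
\item[(c)] Each $w\in K_m$ satisfies $w\asymp c$ for some $c\in C$. Moreover $\partial_iw\lesssim w$, and $w(b)-w\in\m w$ for $b\in\cB_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a polynomial $Q$ over $C$ and $b\in\cB_m$, we have $Q(b)-Q(a)\in\m\|Q\|=\m Q(a)$. So $Q(b)$ has the sign of $Q(a)$, which gives (a). The coordinates of $a$ are algebraically independent over $C$, so $a$ lies in an open cell of any smooth cell decomposition over $C$. With (a), this gives (b).

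For (c), let $w\ne0$ satisfy a nontrivial relation $\sum Q_j(a)w^j=0$. Two nonzero terms must have the same magnitude in the sense of $\asymp$. Thus $w^{j-i}\asymp\|Q_i\|/\|Q_j\|$ for some $i<j$, and $w\asymp c$ for a positive $c\in C$. For some tame integer $q$ we have $c/q\le|w|\le qc$, and by (a) this holds throughout $\cB_m$. Likewise $\partial_iw(b)\asymp c'$ throughout $\cB_m$, for some $c'\ge0$ in $C$. Suppose $c'\not\lesssim c$. Moving the negligible distance $\sqrt{c/c'}$ in direction $i$ would change $w$ by an amount $\asymp\sqrt{cc'}\not\lesssim c$, which is impossible. Hence $\partial_iw\lesssim w$. The last assertion follows from the mean value theorem.
\end{proof}

Call a moderate $w\in K_m$ \emph{wild} (at level $m$) if no derivative $\partial_m^jw$, $j\ge0$, is tame.

\begin{lemma}\label{lem:dichotomy}
A moderate $w\in K_m$ that is not wild is the sum of a tame element of $K_m$ and a polynomial in $a_m$ with moderate coefficients in $K_{m-1}$.
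\end{lemma}

\begin{proof}
Suppose $|\partial_m^Jw|\le q$ for a tame integer $q$. The set where $w$ is smooth and this bound holds is semialgebraic and contains $\cB_m$. On the line through $a$ in direction $m$, it therefore contains an interval around $a_m$ of non-negligible length. That interval contains some $\lambda\in\Lambda$. Taylor expansion in the last variable about $\lambda$ gives $w=P(a_m)+o$, with $P$ a polynomial over $K_{m-1}$ and $o$ tame. Since $P(a_m)$ is moderate, so are all $P^{(j)}(a_m)$, by Lemma~\ref{lem:generic}(c). As $a_m$ is tame, the coefficients of $P$ are moderate.
\end{proof}

\section{Realizing Prescribed Rounding Errors}\label{sec:real}

A \emph{tower} of height $m$ is a list of moderate elements $g_i\in K_{i-1}$, $1\le i\le m$. Put
\[
n_0=Ta_0,\qquad n_i=g_i-a_i\quad(1\le i\le m).
\]
We think of $n_i$ as an integer obtained by rounding $g_i$, and of $a_i$ as the error committed. The elements whose integer parts are already accounted for form the $\Lambda$-vector space
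\[
S_m=(\cQ\cap C)[n_0,\dots,n_m]+(\cO\cap K_m).
\]
The tower is \emph{free} if $g_i\notin S_{i-1}$ for all $i$. For a positive tame integer $q$, a \emph{$q$-point} is a point $b\in\cB_m$ with $n_i(b)\in q\Z^*$ for $0\le i\le m$.

\begin{proposition}\label{prop:points}
A free tower has a $q$-point for every positive tame integer $q$.
\end{proposition}

The induction requires a stronger statement about whole progressions of $q$-points.

\subsection{Paths and Resonance}

Let $R>0$ with $0<\ord R<\infty$. A \emph{$q$-path of scale $R$} is a smooth map $\alpha:\m R\to\cB_m$, the restriction of a map semialgebraic over $\R^*$, with two properties:
\begin{enumerate}
\item[(P1)] each $n_i(\alpha(s))$ is a polynomial in $s$ with coefficients in $q\Z^*$;
\item[(P2)] $\alpha^{(j)}(s)\lesssim R^{-j}$ for all $j\ge1$ and $s\in\m R$.
\end{enumerate}
In particular, $\alpha(0)$ is a $q$-point. The chain rule and Lemma~\ref{lem:generic} give
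\begin{equation}\label{eq:chain}
(w\circ\alpha)^{(j)}(s)\lesssim wR^{-j}\qquad(w\in K_m).
\end{equation}
Write $w[j]$ for the $j$th Taylor coefficient of $w\circ\alpha$ at $0$. A moderate $w$ is \emph{resonant at scale $N$} if
\[
w[j]\in\cQ+\cO N^{-j}\qquad\text{for all }j\ge1 .
\]
We use the same notation and terminology for functions of $s$. Resonant elements form a $\Lambda$-vector space. At scale $R$ this space contains $S_m$, by (P1) and \eqref{eq:chain}. For polynomials, resonance at scale $N$ is unaffected by shifting $s$ by an integer of size at most $N$.

\begin{proposition}\label{prop:paths}
Consider a free tower of height $m$, a positive tame integer $q$, and a finite-dimensional $\Lambda$-space $W$ of moderate elements of $K_m$. There is a $q$-path, of some scale $R$, along which no element of $W\setminus S_m$ is resonant at scale $R$.
\end{proposition}

Proposition~\ref{prop:points} follows by taking $W=0$. The proof treats wild elements by differentiation and all other elements by equidistribution.

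\begin{lemma}\label{lem:wild}
Let $\mathbf e_m$ be the last coordinate vector. Suppose a $q$-path of scale $R$ has the form
\begin{equation}\label{eq:straight}
\alpha(s)=(s/R)\,\mathbf e_m+\eta(s),\qquad \eta^{(j)}(s)\lesssim R^{-2j}\quad(j\ge1).
\end{equation}
Then no wild element of $K_m$ is resonant at scale $R$.
\end{lemma}

\begin{proof}
Let $w$ be wild, and put $d_j=\ord\partial_m^jw$ and $r=\ord R$. The $d_j$ are positive, and they are nonincreasing by Lemma~\ref{lem:generic}(c). Expand $(w\circ\alpha)^{(j)}(0)$ by the chain rule. One term is $R^{-j}\partial_m^jw(\alpha(0))$. Any other term has $i<j$ factors $\mathbf e_m/R$, together with derivatives of $\eta$ of total order $j-i$. By Lemma~\ref{lem:generic}(c), it is $\lesssim R^{-j}R^{-(j-i)}\partial_m^iw$.

Choose $J$ with $d_J-\lim d_j<r$. Then $d_i-(j-i)r<d_j$ for $J\le i<j$. For large $j$ this also holds for $i<J$. So the first term dominates, and $\ord w[j]=d_j-jr$ for large $j$. Such a coefficient is eventually negligible, but it is not in $\cO R^{-j}$. By \eqref{eq:discrete}, it is not in $\cQ+\cO R^{-j}$.
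\end{proof}

\subsection{Exponential Sums}

We use the following theorem of Green and Tao \cite[Theorem 2.9]{GT}. Fix a nilmanifold $H/\Gamma$, with $H$ connected and simply connected, a filtration, and an adapted Mal'cev basis. There is a constant $A$ with the following property. Let $0<\delta<1/2$, let $\gamma$ be a polynomial sequence for the filtration, and suppose some Lipschitz function $F$ satisfies
\[
\Big|\frac1N\sum_{s\in[N]}F(\gamma(s)\Gamma)-\int F\Big|>\delta\|F\|_{\rm Lip}.
\]
Then there is a nontrivial continuous homomorphism $\xi:H\to\R/\Z$ vanishing on $\Gamma$, with integer frequencies at most $\delta^{-A}$, such that $\xi(\gamma(s))=\sum_j\xi_j\binom sj$ with $\operatorname{dist}(\xi_j,\Z)\le\delta^{-A}N^{-j}$ for $j\ge1$.

We also use the two-variable statement for $H=\R$ on $[N]^2$, which is the inverse form of Weyl's inequality \cite[Theorem 8.6 and erratum]{GT}. There the coefficient of $\binom si\binom hj$, $i+j\ge1$, is within $\delta^{-A}N^{-i-j}$ of an integer.

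\begin{lemma}\label{lem:sums}
Let $N$ be a positive integer with $0<\ord N<\infty$. All polynomials below have moderate coefficients.
\begin{enumerate}
\item[(a)] Suppose that, for some $i+j\ge1$, the coefficient of $s^ih^j$ in $P(s,h)$ is not in $\cQ+\cO N^{-i-j}$. Then the mean of $\chi(P)$ on $[N]^2$ is negligible.
\item[(b)] Let $e\ge1$, and let $G,c_0,\dots,c_e$ be polynomials in $s$. Suppose $kG+lc_e$ is not resonant at scale $N$ for any tame integers $(k,l)\neq(0,0)$. Put $\nu(s)=\lfloor G(s)+\frac12\rfloor$. Then the mean of $\chi\big(\sum_jc_j(s)\nu(s)^j\big)$ on $[N]$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\delta$ is not negligible, then $\delta^{-A}$ is tame. Passing from binomial coefficients to monomials introduces only fixed denominators. This gives (a).

For (b), let $H$ consist of the pairs $(\tau,P)$, with $\tau$ real and $P\in\R[X]$ of degree at most $e$, under the law
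\[
(\tau,P)(\tau',P')=\big(\tau+\tau',\,P(X-\tau')+P'(X)\big).
\]
Let $\Gamma$ be the lattice of pairs with $\tau\in\Z$ and $P\in\Z[X]$. The group $H$ is nilpotent, and its commutator subgroup consists of the pairs $(0,P)$ with $\deg P<e$. So every $\xi$ as above has the form $k\tau+lP_e$, where $P_e$ is the coefficient of $X^e$ and $k,l$ are integers. The sequence
\[
\gamma(s)=\Big(G(s),\sum_jc_j(s)X^j\Big)=(1,0)^{G(s)}\prod_j(0,X^j)^{c_j(s)}
\]
is polynomial for a fixed filtration, obtained by repeating the terms of the lower central series.

The function $F(\tau,P)=\chi(P(\lfloor\tau+\frac12\rfloor))$ is right $\Gamma$-invariant, and the mean in (b) is the mean of $F\circ\gamma$. Let $\psi(\tau)\in[0,1]$ be a $1$-periodic, $\kappa^{-1}$-Lipschitz cutoff that vanishes on $\frac12+\Z$ and equals $1$ at distance at least $\kappa$ from that set. Both $\psi F$ and $|F-\psi F|=1-\psi$ have Lipschitz norm $O(1/\kappa)$. The second has integral at most $2\kappa$. The first has integral zero, since translation by the central element $(0,\frac12)$ changes its sign.

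By hypothesis, the conclusion of the Green--Tao theorem fails for every non-negligible $\delta$. Taking $\kappa=\sqrt\delta$, we find that the mean of $F\circ\gamma$ is $O(\sqrt\delta)$ for every small non-negligible $\delta$, with a fixed implied constant. So the mean is negligible.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:paths}}

\paragraph{Height zero.}
Take $R=T/q$ and $\alpha(s)=(\lfloor Ra_0\rfloor+s)/R$. This is a $q$-path of the form \eqref{eq:straight}, so wild elements are not resonant. Let $w\notin S_0$ be moderate and not wild. By Lemma~\ref{lem:dichotomy}, $w$ is congruent modulo $S_0$ to a polynomial in $n_0$ with moderate coefficients in $C$. Choose one of least degree $e$, with leading coefficient $c$. Since $C$ is closed under the floor function, moderate constants lie in $S_0$, so $e\ge1$.

If $w$ were resonant, we would have $cq^e\in\cQ+\cO T^{-e}$. Then $c=z/q'+oT^{-e}$ with $z$ a moderate integer, $q'$ a tame integer and $o$ tame. Here $z$ is the integer nearest to $q'c$, so $z\in C$. Thus $cn_0^e=(z/q')n_0^e+oa_0^e\in S_0$, contradicting the minimality of $e$.

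\medskip
Now let $m\ge1$, assume the proposition for height $m-1$, and write $g=g_m$ and $n=n_m$.

\paragraph{Step 1: Leading coefficients.}
Let $\Pi_e$ be the space of polynomials in $n$ of degree at most $e$ with moderate coefficients in $K_{m-1}$. Put $\Pi_{-1}=0$ and $\Pi=\bigcup_e\Pi_e$. We claim that
\begin{equation}\label{eq:lowerdeg}
(S_{m-1}+\Lambda g)\,n^e\subset\Pi_{e-1}+S_m\qquad(e\ge0).
\end{equation}
For coefficients in $(\cQ\cap C)[n_0,\dots,n_{m-1}]$ this is immediate. For tame $o\in K_{m-1}$ and for $g$, we have modulo $\Pi_{e-1}$
\[
on^e\equiv o(n-g)^e,\qquad (e+1)gn^e\equiv n^{e+1}-(n-g)^{e+1}.
\]
Both right sides lie in $S_m$, because $n-g=-a_m$ is tame.

Consider the image of $W\cap(\Pi+S_m)$ modulo $S_m$, filtered by the images of the $\Pi_e$. Choose a basis adapted to this filtration, and representatives $w_1,\dots,w_r\in\Pi$ of least degree. Let $\sum\lambda_iw_i$ be a nontrivial $\Lambda$-combination, let $e$ be the largest degree of a $w_i$ occurring in it, and let $c$ be its coefficient of $n^e$. The combination is not in $\Pi_{e-1}+S_m$. By \eqref{eq:lowerdeg} and freeness,
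\begin{equation}\label{eq:indep}
kg+lc\notin S_{m-1}\qquad\text{for all }(k,l)\in\Lambda^2\setminus\{(0,0)\}.
\end{equation}
Let $V$ be the $\Lambda$-span of $g$ and all coefficients of the $w_i$. Induction gives a $q$-path $\alpha$ in $\cB_{m-1}$, of scale $R$, along which no element of $V\setminus S_{m-1}$ is resonant at scale $R$. In Steps 2 and 3, Taylor coefficients refer to $\alpha$.

\paragraph{Step 2: Passing to polynomials.}
For fixed $t>0$ and $j\ge1$,
\begin{equation}\label{eq:closed}
\bigcap_{0<t'<t}\big(\cQ+\cO R^{-t'j}\big)=\cQ+\cO R^{-tj},
\end{equation}
where $t'$ is fixed. Indeed, by \eqref{eq:discrete} the summand in $\cQ$ does not depend on $t'$. The subspace of $V$ that is resonant at scale $R^t$ shrinks as $t$ increases. As $V$ is finite-dimensional, this subspace is constant for $t_0\le t<1$, for some $0<t_0<1$. By \eqref{eq:closed} it is the same for $t=1$.

Fix $t_1\in(t_0,1)$ and put $R_1=R^{t_1}$. The element $g$ is not resonant at scale $R_1$, while \eqref{eq:chain} gives $g[j]\lesssim R_1^{-j}$ for large $j$. So there is a largest $\ell\ge1$ with $g[\ell]\notin\cQ+\cO R_1^{-\ell}$. By \eqref{eq:closed}, we can fix $t_2\in(t_0,t_1)$ such that $N=\lfloor R^{t_2}\rfloor$ satisfies
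\begin{equation}\label{eq:top}
g[\ell]\notin\cQ+\cO N^{-\ell}.
\end{equation}
Write
\[
g\circ\alpha=G+Z+\rho,\qquad G(s)=\sum_{j\le\ell}g[j]s^j,
\]
where the polynomial $Z$ collects the $\cQ$-parts of the terms of degree $j>\ell$. Only finitely many of these are nonzero. After replacing $\alpha(s)$ by $\alpha(q's)$ for a suitable tame integer $q'$, we may assume that $Z$ has coefficients in $q\Z^*$. This replacement preserves all the properties above.

The Taylor coefficients of $\rho$ vanish up to degree $\ell$ and satisfy $\rho[j]\lesssim R_1^{-j}$. For large $J$, \eqref{eq:chain} gives $\rho^{(J)}(s)\lesssim R_1^{-J}$ throughout $\m R$. By Taylor's theorem,
\begin{equation}\label{eq:rho}
\rho(s)\in\m,\qquad\rho^{(j)}(s)\lesssim R_1^{-j}\qquad(s\in\m R_1,\ j\ge1).
\end{equation}

For $c\in V$, let $\hat c$ be the Taylor polynomial of $c\circ\alpha$ of a large fixed degree $D$. On $[0,2N]$ its error is $\lesssim c(N/R)^{D+1}$. For $w_i=\sum_jc_{ij}n^j$, define
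\[
\nu(s)=\lfloor G(s)+Z(s)-a_m+\tfrac12\rfloor,\qquad \hat w_i(s)=\sum_j\hat c_{ij}(s)\nu(s)^j .
\]
Choose $D$ so large that $c[j]\lesssim N^{-j}$ for all $c\in V$ and $j>D$, and so that replacing $\hat c_{ij}$ by $c_{ij}\circ\alpha$ changes $\hat w_i$ negligibly on $[0,2N]$. Then $c\circ\alpha-\hat c$, $Z$ and $\rho$ are all resonant at scale $N$. Consequently, for $c,k,l$ as in \eqref{eq:indep},
\begin{equation}\label{eq:nonres}
kG+l\hat c\ \text{ is not resonant at scale }N .
\end{equation}

\paragraph{Step 3: Equidistribution of subprogressions.}
Put $G_j=G^{(j)}/j!$, so that $G(s+h\sigma)=\sum_{j\le\ell}G_j(s)h^j\sigma^j$. For $(s,h)\in[N]^2$, consider the point
\[
\Phi(s,h)=\Big(\big(G_j(s)h^j/q\big)_{0\le j\le\ell},\ \big(\hat w_i(s+h)-\hat w_i(s)\big)_{1\le i\le r}\Big)\pmod 1 .
\]
We claim that the mean of $\chi(\omega\cdot\Phi)$ is negligible for every nonzero vector $\omega=(k_0,\dots,k_\ell,l_1,\dots,l_r)$ of tame integers. Let $w=\sum l_iw_i$.

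Suppose $w$ has degree $e\ge1$ in $n$. For each $s$, apply Lemma~\ref{lem:sums}(b) in the variable $h$. The terms $k_jG_j(s)h^j/q$ are absorbed into $c_0$. The hypothesis follows from \eqref{eq:nonres}, the resonance of $Z$, and invariance under shifts. So every mean over $h$ is negligible. Their largest modulus is attained at some $s\in[N]$, so the full mean is negligible too.

Otherwise $w=c\in V$, where $c=0$ exactly when all $l_i$ vanish. The phase is then the polynomial
\[
\sum_jk_jG_j(s)h^j/q+\hat c(s+h)-\hat c(s).
\]
If $c\neq0$, its part linear in $h$ is $h\,(k_1G/q+\hat c)'(s)$, and Lemma~\ref{lem:sums}(a) applies by \eqref{eq:nonres}. If $c=0$, some $k_j$ is nonzero. The coefficient of $s^{\ell-j}h^j$ is $k_j\binom\ell jg[\ell]/q$, and Lemma~\ref{lem:sums}(a) applies by \eqref{eq:top}. This proves the claim.

Let $\mu(\omega)$ be the modulus of this mean, now for an arbitrary nonzero integer vector $\omega$. The maximum of $\min(\mu(\omega),1/|\omega|)$ is attained, and by the claim it is negligible. So there is a negligible $\delta>0$ with $\mu(\omega)\le\delta$ for $0<|\omega|<1/\delta$. The Erd\H os--Tur\'an--Koksma inequality \cite{DT} bounds the discrepancy of the points $\Phi(s,h)$ by $O(\delta\log^{\ell+r+1}(1/\delta))$. Hence there is a negligible $\kappa>0$ such that every point of the torus is within $\kappa$ of some $\Phi(s,h)$.

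\paragraph{Step 4: The new path.}
Let $R'=T^\varepsilon$, with a fixed $\varepsilon>0$ so small that $\kappa\le R'^{-2\ell}$ and $N/R_1\le R'^{-2}$. Choose $(s,h)$ with $\Phi(s,h)$ within $\kappa$ of
\[
\Big(\frac{a_m}q,\ \frac1{qR'},\ 0,\dots,0;\ \ a_0,\ a_0^2,\ \dots,\ a_0^r\Big).
\]
There are then $\nu_j\in q\Z^*$ such that the numbers $\theta_j=G_j(s)h^j-\nu_j$ satisfy
\[
\theta_0-a_m\lesssim\kappa,\qquad\theta_1-1/R'\lesssim\kappa,\qquad\theta_j\lesssim\kappa\quad(2\le j\le\ell).
\]
For $\sigma\in\m R'$, define
\[
\beta(\sigma)=\Big(\alpha(s+h\sigma),\ \sum_{j\le\ell}\theta_j\sigma^j+\rho(s+h\sigma)\Big).
\]
Since $s+h\sigma\in\m R_1$, \eqref{eq:rho} shows that $\beta(\sigma)\in\cB_m$. Property (P1) is inherited for $i<m$, and for $i=m$ it follows from
\[
n(\beta(\sigma))=Z(s+h\sigma)+\sum_{j\le\ell}\nu_j\sigma^j .
\]
The $j$th derivatives in $\sigma$ of $\alpha(s+h\sigma)$ and $\rho(s+h\sigma)$ are $\lesssim(N/R_1)^j\le R'^{-2j}$. For $1\le j\le\ell$, the $j$th derivative of $\sum_i\theta_i\sigma^i-\sigma/R'$ is $\lesssim\kappa R'^{\ell-j}\le R'^{-2j}$. So $\beta$ is a $q$-path of scale $R'$ of the form \eqref{eq:straight}.

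\paragraph{Step 5: No resonance along the new path.}
Suppose $w\in W\setminus S_m$ is resonant along $\beta$ at scale $R'$. By Lemma~\ref{lem:wild} it is not wild, so by Lemma~\ref{lem:dichotomy} it lies in $\Pi+S_m$. Elements of $S_m$ are resonant, so some nontrivial $\Lambda$-combination $v=\sum\lambda_iw_i$ is resonant. Taylor expansion to a large fixed order, with \eqref{eq:chain}, gives
\[
v(\beta(1))-v(\beta(0))\in\cQ+\m .
\]
For $\sigma=0,1$, the integer $n(\beta(\sigma))$ differs negligibly from $(G+Z)(s+h\sigma)-a_m$, so it equals $\nu(s+h\sigma)$. Thus $w_i(\beta(\sigma))-\hat w_i(s+h\sigma)\in\m$. By the choice of $(s,h)$,
\[
w_i(\beta(1))-w_i(\beta(0))\in a_0^i+\cQ+\m .
\]
It follows that $\sum\lambda_ia_0^i-\lambda_0\in\m$ for some $\lambda_0\in\cQ$. This $\lambda_0$ is tame, hence in $\Lambda$. Nonzero elements of $\Lambda$ are not negligible, so this contradicts the genericity of $a_0$. The induction is complete.\qed

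\section{Analysis of Programs of Bounded Length}\label{sec:lower}

\subsection{A Single Rounding}

\begin{lemma}\label{lem:round}
Consider a free tower of height $m$ and an element $y\in K_m$. After appending at most one element of $Cy$, we obtain a free tower with the following property. There are a polynomial $y^\circ$ over $C$ in the $n_i$ and a positive tame integer $q$ such that $\fl(y(b))=y^\circ(b)$ at every $q$-point $b$.
\end{lemma}

\begin{proof}
Assume $y\ne0$, and take $c\in C$ with $y\asymp c$. The ratio $\ufp(y)/\ufp(c)$ is a tame power of two with tame inverse, so it lies in $\Lambda$. Hence $\lambda=2\ufp(y)/T\in C$. By Lemma~\ref{lem:generic}(a), $\ufp(y(b))$ is constant on $\cB_m$. With the moderate element $g=y/\lambda$, we therefore have
\[
\fl(y(b))=\lambda\rint(g(b)),
\]
where $\rint$ rounds to the nearest integer with ties to even.

If $g\notin S_m$, append $g_{m+1}=g$. The tower stays free, and $g=n_{m+1}+a_{m+1}\in S_{m+1}$. In either case we can write $g=z+c_0+o$. Here $z$ is a polynomial in the $n_i$ over $\cQ\cap C$ without constant term, $c_0\in C$, and $o$ is tame. Let $q$ be twice a tame common denominator of the coefficients of $z$. Then $z(b)$ is an even integer at every $q$-point.

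The integer $M=\rint(c_0+o)$ differs from $\lfloor c_0\rfloor$ by a tame integer, so $M\in C$. The condition $\rint(c_0+o(b))=M$ describes an interval with endpoints in $C$, so by Lemma~\ref{lem:generic}(a) it holds at every $q$-point. Thus $y^\circ=\lambda(z+M)$ has the required property.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use three algebraic facts.
\begin{enumerate}
\item[(A1)] In characteristic zero, if a root of an irreducible polynomial lies in a chain of quadratic extensions, the Galois group is a $2$-group. Conversely, if the Galois group of a polynomial is a $2$-group, the field generated by any root is reached by such a chain.
\item[(A2)] In a finite extension of valued fields, the degree of the residue field extension is at most the degree of the extension.
\item[(A3)] Let $R_0\subset R_1$ be real closed fields, and let $X,\Theta$ be tuples of indeterminates. An irreducible polynomial over $R_0(X)$ remains irreducible over $R_1(X,\Theta)$ and has the same Galois group.
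\end{enumerate}
The first two are standard. In (A3), irreducibility follows from Gauss's lemma and Tarski's transfer principle. Applying this to a primitive element of the splitting field gives the assertion about the group.

Take the ultrafilter on the precisions for which \eqref{eq:cost} is achieved. Up to the values of their constants, there are finitely many programs of length at most $L$. So we obtain a single program with constants in $\R^*$. Include these constants in $C$. If $f$ is algebraic, let $P(X,Y)\in\R[X,Y]$ be an irreducible polynomial with $P(x,f(x))=0$, and include its coefficients as well.

Choose a compact box $B_0\subset U$ with nonempty interior, and a generic point
\[
a=(a_0,\dots,a_{2d+L})\in\big([1,2]\times B_0\times[1,2]^{d+L}\big)^*.
\]
Put $\varphi=f(a_1,\dots,a_d)$. If $f$ is not algebraic, use Lemma~\ref{lem:exist} to make $(a,\varphi)$ generic.

Start with the tower $g_i=T/a_{i-1}$, $1\le i\le d$. It is free, because $g_i$ is wild at level $i-1$ and no element of $S_{i-1}$ is. To a point $b$ we associate the floating-point input
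\[
x(b)=(\fl(b_1),\dots,\fl(b_d))\in U^*.
\]
We follow the program on these inputs, maintaining a free tower and a tame integer $q$. Each value computed so far is represented by some $v\in C[n_0,\dots,n_m]$, in the sense that on input $x(b)$ it equals $v(b)$ for every $q$-point $b$.

Lemma~\ref{lem:round}, applied to $a_1,\dots,a_d$, provides the representatives of the inputs. Constants represent themselves. By Lemma~\ref{lem:generic}(a), $v(b)$ has the sign of $v$, so all these inputs take the same branches. By Proposition~\ref{prop:points} such inputs exist, so the representative of a divisor is nonzero and that of a radicand is nonnegative. At an arithmetic instruction, form the exact result from the representatives and apply Lemma~\ref{lem:round}. Multiply $q$ by the integer it supplies, so that all earlier representatives remain valid. At most $d+L$ levels are appended in total.

Let $E$ be the field obtained from $C(a)$ by adjoining the exact square roots formed during this process. Inductively, all $g_i$, all $n_i$ and all representatives lie in the field generated so far. So $E$ is reached from $C(a)$ by at most $k$ quadratic extensions, and it contains the representative $y$ of the output.

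Take a $q$-point $b$ of the final tower. By \eqref{eq:cost}, $y(b)-f(x(b))\in\m$. Since $f$ is Lipschitz near $B_0$, we have $f(x(b))-\varphi\in\m$. In particular $y(b)$ is tame, and Lemma~\ref{lem:generic}(c) gives $y-y(b)\in\m$. Therefore
\[
y-\varphi\in\m .
\]

Denote residues modulo $\m$ by a bar. The residue field $\bar C$ is real closed. By genericity, the $\bar a_i$ are algebraically independent over $\bar C$, and $C(a)$ has residue field $\bar C(\bar a)$. By (A2), $\bar\varphi=\bar y$ lies in a chain of at most $k$ quadratic extensions of $\bar C(\bar a)$.

This is impossible if $(a,\varphi)$ is generic, so $f$ is algebraic. Then $\bar\varphi$ is a root of $P(\bar a_1,\dots,\bar a_d,Y)$. Let $R_0$ be the real closure of the field generated by the coefficients of $P$. It embeds in both $\R$ and $\bar C$. By (A3), $P$ is irreducible over $\bar C(\bar a)$ and has the same Galois group there as over $\R(X)$. Hence $\deg_YP\le2^k$, and by (A1) this group is a $2$-group. The converse part of (A1) completes the proof.\qed

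\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:global}

Theorem~\ref{thm:upper} shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and let $\A$ be the field of real algebraic numbers. Outside an algebraic hypersurface defined over $\A$, the set $D$ is a finite union of connected open semialgebraic pieces on which $f$ is analytic. By Theorem~\ref{thm:lower}, (A1) and (A3), on each piece the minimal polynomial of $f$ over $\A(X)$ has a $2$-group as its Galois group. We show that this property implies (i), including at points of the hypersurface.

Let $R_1$ be any real closed field, and let $x$ be a point of the extension of $D$ to $R_1$. Adjoin positive infinitesimals $\epsilon_1,\dots,\epsilon_d$, each infinitesimal over the field generated by $R_1$ and its predecessors. Since $D$ is open, $x+\epsilon$ lies in one of the pieces. By (A1), $f(x+\epsilon)$ generates a chain of quadratic extensions of $\A(x)(\epsilon)$.

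Now take standard parts in $R_1$. The residue field of $\A(x)(\epsilon)$ is $\A(x)$, and by continuity the standard part of $f(x+\epsilon)$ is $f(x)$. By (A2), $f(x)$ lies in a chain of quadratic extensions of $\A(x)$ inside $R_1$. So some branch-free construction returns $f(x)$ at this particular $x$.

That a given construction returns $f(x)$ at $x$ is a semialgebraic condition over $\Q$. Since $R_1$ and $x$ were arbitrary, the compactness theorem of first-order logic shows that finitely many of these conditions cover $D$. A construction can find one that holds by testing signs of polynomials, and then run the corresponding formula. This proves (i).\qed

\section{Calculations on the Globe}\label{sec:sphere}

\paragraph{Intersections.}
For endpoints $\mathbf x_1,\mathbf x_2$ and height $z_0$, put $\mathbf n=\mathbf x_1\times\mathbf x_2$ and $s^2=n_x^2+n_y^2-\|\mathbf n\|^2z_0^2$. The intersection points studied in \cite{CUP} are
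\[
\mathbf P=\Big(-\frac{z_0n_xn_z\pm sn_y}{n_x^2+n_y^2},\ -\frac{z_0n_yn_z\mp sn_x}{n_x^2+n_y^2},\ z_0\Big).
\]
Such a point lies on the arc when $(\mathbf x_1\times\mathbf P)\cdot\mathbf n\ge0$ and $(\mathbf P\times\mathbf x_2)\cdot\mathbf n\ge0$. By Theorem~\ref{thm:upper}, one branch-free program detects the degenerate case $n_x=n_y=0$, and otherwise returns the exact number of intersections on the arc with all coordinates correctly rounded. This includes exact tangencies and arbitrarily short arcs. The same reasoning applies to two arbitrary circles on the sphere.

\paragraph{Longitude, latitude and area.}
The functions $\arctan(y/x)$ and $\arcsin z$ are not algebraic. Neither is the area of a spherical triangle, which is locally twice the arctangent of a nonconstant algebraic function of the vertices. By Theorem~\ref{thm:lower}, none has bounded cost on any nonempty open subset of its domain.

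\paragraph{Subdividing an arc.}
Dividing a great circle arc into $k$ equal parts, given its endpoints as linearly independent direction vectors, has bounded cost exactly when $k$ is a power of two. Bisection is a construction, which gives one direction. For the other, take the directions $(1,0,0)$ and $(1,t,0)$. The first division point has coordinate ratio $v=\tan(k^{-1}\arctan t)$. Since $t$ is a rational function of $v$ of degree $k$, we have $[\R(v):\R(t)]=k$. If both coordinates have bounded cost, Theorem~\ref{thm:lower} forces this degree to be a power of two.

\paragraph{The oblate Earth.}
Projection onto a sphere is a construction. Projection onto an oblate ellipsoid of revolution, the basic step in finding geodetic coordinates, does not have bounded cost. Let the semi-axes $A>B>0$ be rational. For $x,z>0$, the point of the meridian ellipse nearest to $(x,z)$ is $(A\cos\phi,B\sin\phi)$, where $\phi\in(0,\pi/2)$ is the unique solution of
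\[
\frac{Ax}{\cos\phi}-\frac{Bz}{\sin\phi}=A^2-B^2 .
\]
The function $B\sin\phi$ is analytic and semialgebraic on this quadrant. Suppose it had bounded cost on some nonempty open subset. Its minimal polynomial would have a $2$-group as Galois group, and by Section~\ref{sec:global} a construction would compute it on the whole quadrant. On the line $x=(A^2-B^2)/A$, the equation reads $Bz=(A^2-B^2)\tan\phi\,(1-\cos\phi)$, so $\sin\phi$ has order $z^{1/3}$ as $z\to0$. But the leading exponent of any expression in $z$ built from square roots is a dyadic rational, a contradiction.

\section{Conclusions}

Among continuous functions on open sets that are semialgebraic over $\Q$, there are two possibilities. Either one branch-free program gives the correctly rounded result for all inputs and all $p\ge4$, or no programs of bounded length keep a fixed fraction of the digits as $p$ grows. The dividing line is ruler-and-compass constructibility. The strategy of composing EFTs proposed in \cite{CUP} therefore reaches every function in this class that any method with the same instructions could reach at bounded cost.

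\section{Future Work}

The lower bound gives no growth rate and says nothing about operation counts in a single format such as binary64. For the cube root, the optimal length tends to infinity and is $O(\log\log p)$; we do not know its true order. The programs of Section~\ref{sec:upper} are long, assume that no overflow or underflow occurs, and have not been implemented. Finding short ones for the primitives of spherical meshing is a natural next step.

\end{document}
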